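# Sampling with jointly convex Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a Legendre function on $\mathbb R^J$ with a continuous positive definite Hessian and a jointly convex Bregman distance. We consider densities proportional to $e^{-\varphi-\psi}$, where $\psi$ is a known convex function and $\varphi$ is smooth and strongly convex relative to $f$, with condition number $\kappa$. We show that, after an initial phase of Bregman proximal gradient steps, such a density can be sampled within total variation $\delta$ with $O(\kappa\sqrt J\ln^4(2\kappa J/\delta))$ expected evaluations of the gradient of $\varphi$. Operations involving only known data are not counted. No self-concordance, Lipschitz bound on $\varphi$, or warm start is assumed. The result applies to the von Neumann entropy and to the entropies of polytopes and spectrahedra. The proof rests on a consequence of joint convexity: up to a logarithmic factor, relatively smooth functions have Lipschitz gradients for the Riemannian distance of $f''$.

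**2020 Mathematics Subject Classification:** Primary 65C05; Secondary 60J60, 68Q25, 90C25.

**Keywords:** Bregman distance, joint convexity, log-concave sampling, mirror Langevin diffusion, query complexity, relative smoothness, von Neumann entropy.

## 1 Introduction

### 1.1 Standing assumptions

We work in $X=\mathbb R^J$ and write $\Gamma_0(X)$ for the class of proper lower semicontinuous convex functions on $X$. We fix $f\in\Gamma_0(X)$ with $U=\operatorname{int}\operatorname{dom}f\neq\varnothing$. Its Bregman distance is

$$D(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle\qquad(x\in X,\ y\in U).\tag{1}$$

We assume the following.

**A1** $f$ is of Legendre type, i.e., essentially smooth and essentially strictly convex.

**A2** $f$ is of class $C^2$ on $U$, and $f''$ is positive definite there.

**A3** $D$ is convex on $U\times U$.

We set

$$G(x)=f''(x)^{-1},\qquad \|v\|_x=\langle f''(x)v,v\rangle^{1/2},\qquad \|a\|_x^*=\langle G(x)a,a\rangle^{1/2}.\tag{2}$$

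Next, $0<\alpha\le L$, $\kappa=L/\alpha$, and $\varphi$ and $\psi$ satisfy

$$\begin{cases}\varphi\in C^2(U)\ \text{ and }\ \alpha f''\preceq\varphi''\preceq Lf''\ \text{ on }U,\\ \psi\in\Gamma_0(X)\ \text{ and }\ O=U\cap\operatorname{int}\operatorname{dom}\psi\ne\varnothing,\\ e^{-\Lambda}\text{ is integrable on }O,\text{ where }\Lambda=\varphi+\psi.\end{cases}\tag{3}$$

We put $p=\inf\Lambda(O)$ and denote by $\Pi$ the probability measure on $O$ with density proportional to $e^{-\Lambda}$. Total variation distance and relative entropy are written $\operatorname{TV}$ and $\operatorname{KL}$.

### 1.2 Problem statement

Bauschke, Combettes, and Noll [5] showed that joint convexity allows the Euclidean theory of alternating proximal minimization to be carried over to Bregman distances. We ask whether it does the same for the problem

$$\text{generate a random point whose law }\mu\text{ satisfies }\operatorname{TV}(\mu,\Pi)\le\delta.\tag{4}$$

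The data $f,\psi,\alpha,L$ are known. A *query* is an evaluation of $\varphi'$, and the cost of a method is its expected number of queries. Operations on known data are regarded as exact and free. They include computing Bregman proximity operators of $\psi$ and simulating diffusions with known coefficients. Thus our bounds concern oracle complexity, not running time.

For minimization, the Hessian bounds in (3) give linear convergence with ratio $1-1/\kappa$, without any Euclidean regularity of $f$ [3, 20]. For sampling with the energy $f=\frac12\|\cdot\|^2$, the cost $\kappa\sqrt J$, up to logarithms, was obtained in [2, 12]. For other kernels, the analyses known to us need further hypotheses.

- The mirror Langevin algorithm is studied in [15, 27] under a modified self-concordance condition, with a cost at best polynomial in $1/\delta$.
- The mirror methods of [1], [9, Theorem 5.3], and [25] require that $f$ be self-concordant and that $\|\varphi'(x)\|_x^*$ be bounded. The bound of [25] is logarithmic in $1/\delta$, but cubic in $J$ from a warm start.
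- The non-Euclidean proximal samplers of [13, 14] require that $f$ be a log-Laplace transform. Their mixing bounds contain the logarithm of the initial density ratio, which is typically of order $J$.

Even the Boltzmann–Shannon entropy fails to be self-concordant. The von Neumann entropy on the positive definite cone is neither self-concordant nor a log-Laplace transform (Remark 5.4). Both satisfy **A1**–**A3**.

To state our result, take any $z_0\in U$ and any $\Delta\geq1$ such that

$$(\forall x\in O)\quad L\,D(x,z_0)\le\Delta\big(1+\Lambda(x)-p\big).\tag{5}$$

Such a $\Delta$ always exists: $\alpha D(\cdot,z_0)-\Lambda$ has an affine majorant, and $\Lambda$ grows at least linearly because $e^{-\Lambda}$ is integrable. If $z_0$ minimizes $\Lambda$, one can take $\Delta=\kappa$. Theorem 4.4 shows that, under **A1**–**A3** and (3), and given $z_0$ and $\Delta$, problem (4) can be solved at cost

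$$\lceil\kappa\ln\Delta\rceil+C\kappa\sqrt J\,\ln^4\frac{2\kappa J}{\delta},\tag{6}$$

where $C$ is a universal constant. The Euclidean order $\kappa\sqrt J$ therefore holds uniformly over these kernels, with arbitrary known convex constraints. We do not claim that the exponent $1/2$ is optimal, nor that (6) holds without **A3**.

The method simulates the mirror Langevin diffusion [10, 27] by rejection on path space, an approach taken from [6, 8, 9]. The difficulty lies in the length of the steps. During a time of order $1/(L\sqrt J)$, the diffusion may cross regions where $f''$ varies by large factors, so that the usual local comparison of Hessians is unavailable. Proposition 3.2 replaces that comparison by a global estimate derived from **A3**.

Section 2 contains four elementary lemmas. Section 3 studies the metric of $f''$ and the associated diffusion on a bounded domain. The algorithm and the main theorem are in Section 4. Section 5 gives applications and further comparisons with earlier work.

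## 2 Auxiliary results

**Lemma 2.1** [4] *The function $(x,v)\mapsto\|v\|_x^2$ is convex on $U\times X$. Consequently, $G$ is concave for the order $\preceq$.*

*Proof.* We have $\|v\|_x^2=\lim_{t\to0}2t^{-2}D(x+tv,x)$, so the first claim follows from **A3**. Next,
$$\langle G(x)a,a\rangle=\sup_{v\in X}\big(2\langle a,v\rangle-\|v\|_x^2\big),$$
and a partial supremum of a jointly concave function is concave. ■

**Lemma 2.2** *For every $s\ge0$, $\Pi(\Lambda-p\ge s)\le2^Je^{-s/2}$.*

*Proof.* Fix $y\in O$. Since $\Lambda((x+y)/2)\le(\Lambda(x)+\Lambda(y))/2$, a change of variables gives
$$\int_Oe^{-(\Lambda-p)/2}\le2^Je^{(\Lambda(y)-p)/2}\int_Oe^{-(\Lambda-p)}.$$
Let $\Lambda(y)\downarrow p$ and apply Markov's inequality to $e^{(\Lambda-p)/2}$. ■

The next lemma is the Poisson device used in [6, 8].

**Lemma 2.3** *Let $Z,Z_1,Z_2,\ldots$ be independent and identically distributed in $[-1,1]$, and let $N$ be an independent Poisson variable with mean $2$. Then*

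$$\mathbb E\prod_{i=1}^N\frac{1+Z_i}{2}=e^{\mathbb EZ-1}.\tag{7}$$

*Proof.* Use $\mathbb Eq^N=e^{2(q-1)}$ with $q=(1+\mathbb EZ)/2$. ■

**Lemma 2.4** *Let $P=e^WQ$ and $Q$ be probability measures. Suppose that $|\widehat W|\le1$, and let $\widehat P$ be the probability measure proportional to $e^{\widehat W}Q$. Let $\mathcal E$ be an event on which $|W-\widehat W|\le\varepsilon\le1$, and suppose that $Q(\mathcal E^c)\le e\,P(\mathcal E^c)$. Then*

$$\operatorname{TV}(\widehat P,P)\le2\varepsilon+9P(\mathcal E^c).\tag{8}$$

*Proof.* Set $m=\int|e^{\widehat W}-e^W|\,dQ$. Then $|\int e^{\widehat W}dQ-1|\le m$, and hence $\operatorname{TV}(\widehat P,P)\le m$. Splitting the integral over $\mathcal E$ and $\mathcal E^c$ gives $m\le e^\varepsilon-1+e\,Q(\mathcal E^c)+P(\mathcal E^c)$. ■

## 3 The Hessian metric and the mirror diffusion

We first work on a bounded domain with smooth known data. Proposition 4.3 will reduce (4) to this setting.

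**Definition 3.1** *Let $M\ge1$. The data $(\Omega,f,\varphi,\psi,\mu_0)$ form a* regular problem *with constants $(\alpha,L,M)$ if the following hold.*

**R1** *$\Omega$ is a nonempty bounded open convex set with $C^\infty$ boundary. On a convex neighborhood of $\overline\Omega$, the functions $f$ and $\psi$ are convex and $C^\infty$, $f''$ is positive definite, and $\varphi$ is $C^2$.*

**R2** *On $\overline\Omega$, $G$ is concave and $\alpha f''\preceq\varphi''\preceq Lf''$.*

**R3** *For all $x,y,z\in\overline\Omega$, $G(y)\preceq MG(x)$ and $L\|x-y\|_z^2\le M$.*

**R4** *$\mu_0$ is a known probability measure with $\mu_0\le M^J\pi$, where $\pi$ is the probability measure on $\Omega$ with density proportional to $e^{-\Lambda}$ and $\Lambda=\varphi+\psi$.*

We fix a regular problem until the end of the proof of Proposition 4.2. The constant $M$ will enter the cost only through $\ln M$. For $x,y\in\overline\Omega$, let

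$$d(x,y)=\inf\int_0^1\|\dot\gamma_s\|_{\gamma_s}\,ds,\tag{9}$$

where the infimum runs over Lipschitz paths from $x$ to $y$ in $\overline\Omega$. The following estimate is the key to the paper.

**Proposition 3.2** *For all $x,y\in\overline\Omega$,*

$$\|\varphi'(x)-\varphi'(y)\|_x^*\le4L(1+\ln M)\,d(x,y).\tag{10}$$

*Proof.* Let $\gamma$ join $x$ to $y$ with constant speed $\|\dot\gamma_s\|_{\gamma_s}=r$. Set
$$\bar\gamma=\int_0^1\gamma_s\,ds\quad\text{and}\quad c=\frac{x+\bar\gamma}{2}.$$
Concavity of $G$ gives

$$G(x)\preceq2G(c)\quad\text{and}\quad G(\bar\gamma)\preceq2G(c).\tag{11}$$

For $a\in X$ and $t,t'\in[0,1]$, the Cauchy–Schwarz and Jensen inequalities yield
$$|\langle a,\gamma_t-\gamma_{t'}\rangle|\le r\int_0^1\|a\|^*_{\gamma_s}\,ds\le r\|a\|^*_{\bar\gamma}\le\sqrt2\,r\|a\|_c^*.$$
Thus the path has diameter at most $\sqrt2\,r$ for $\|\cdot\|_c$. Since $c$ is an average of points of the path,

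$$\|x-c\|_c\le\sqrt2\,r\quad\text{and}\quad\|y-c\|_c\le\sqrt2\,r.\tag{12}$$

Now take $z\in\{x,y\}$ and put $z_s=c+s(z-c)$. By concavity and **R3**, $G(z_s)\succeq\max\{1-s,1/M\}\,G(c)$. Hence
$$0\preceq\varphi''(z_s)\preceq L\min\{(1-s)^{-1},M\}\,f''(c).$$
Integrating $\varphi''(z_s)(z-c)$ over $s\in[0,1]$, we obtain

$$\|\varphi'(z)-\varphi'(c)\|_c^*\le L(1+\ln M)\|z-c\|_c.\tag{13}$$

Add (13) for $z=x$ and $z=y$, and use (12) together with $\|\cdot\|_x^*\le\sqrt2\,\|\cdot\|_c^*$. This gives (10) with $r$ in place of $d(x,y)$. Now take the infimum over $\gamma$. ■

Let $\nu$ be the outer unit normal of $\Omega$. For a Lipschitz vector field $b$ on $\overline\Omega$, consider the reflected equation

$$dx_t=\big(\operatorname{div}G-G(b+\psi')\big)(x_t)\,dt+\sqrt2\,G(x_t)^{1/2}dB_t-G(x_t)\nu(x_t)\,d\ell_t.\tag{14}$$

Here $B$ is a standard Brownian motion, and $\ell$ is continuous, nondecreasing, and increases only when $x_t\in\partial\Omega$. By **R1**, this equation has a unique strong solution [18].

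The solution for $b=\varphi'$ will be called the *mirror diffusion*. Its generator is $u\mapsto e^\Lambda\operatorname{div}(e^{-\Lambda}G\nabla u)$, with boundary condition $\langle G\nabla u,\nu\rangle=0$. It is reversible with respect to $\pi$, and its Dirichlet form is $\int\langle G\nabla u,\nabla u\rangle\,d\pi$.

Let $\mu_t$ be its law at time $t$ when it starts from $\mu_0$. Invariance of $\pi$ gives

$$(\forall t\ge0)\quad\mu_t\le M^J\pi,\tag{15}$$

and shows that $\operatorname{KL}(\mu_t|\pi)$ is nonincreasing. By Schauder theory and the maximum principle [16], the density of $\mu_t$ is positive on $\overline\Omega$ for $t>0$. It is also $C^1$ in $t$ and $C^2$ in $x$ up to the boundary.

We next bound the displacement of the diffusion. The argument, which goes back to [7, 11], uses reversibility and needs no bound on the drift.

**Proposition 3.3** *Start the mirror diffusion from $\mu_0$. For $s\ge0$, $\tau>0$, and $\lambda>0$,*

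$$\mathbb P\Big(\int_s^{s+\tau}d(x_s,x_t)^2dt>16\lambda\tau^2\Big)\le3M^J\Big(1+\frac{4M}{\sqrt{L\tau}}\Big)^Je^{-\lambda}.\tag{16}$$

*Proof.* By (15) and the Markov property, it suffices to treat $s=0$ for the process started from $\pi$, without the factor $M^J$.

Let $A\subset\overline\Omega$ be a nonempty Borel set. Put $\rho=d(\cdot,A)$ and $u_t(x)=\mathbb P(x_t\in A\mid x_0=x)$. Since $\langle G\nabla\rho,\nabla\rho\rangle\le1$ almost everywhere, we have, for $\theta\ge0$,
$$\frac d{dt}\int e^{2\theta\rho}u_t^2\,d\pi=-2\int e^{2\theta\rho}\big\langle G\nabla u_t,\nabla u_t+2\theta u_t\nabla\rho\big\rangle\,d\pi\le2\theta^2\int e^{2\theta\rho}u_t^2\,d\pi.$$
Hence $\|e^{\theta\rho}u_t\|_{L^2(\pi)}\le e^{\theta^2t}$. For $t\le\tau$ and $r\geq0$, reversibility and the choice $\theta=r/(2\tau)$ give

$$\mathbb P\big(x_0\in A,\ \rho(x_t)\ge r\big)=\int_{\{\rho\ge r\}}u_t\,d\pi\le e^{-r^2/(4\tau)}.\tag{17}$$

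Fix $z\in\Omega$. By **R3**, $\overline\Omega$ lies in a ball of radius $\sqrt{M/L}$ for $\|\cdot\|_z$, and $d(x,y)\le\sqrt M\|x-y\|_z$. The volume bound for covering numbers therefore yields a partition of $\overline\Omega$ into at most
$$N=\big(1+4M/\sqrt{L\tau}\big)^J$$
Borel sets of $d$-diameter at most $\sqrt\tau$. Summing (17) over these sets, we find that $Y=(d(x_0,x_t)-\sqrt\tau)_+$ satisfies $\mathbb P(Y>r)\le Ne^{-r^2/(4\tau)}$. Consequently,
$$\mathbb E\,e^{d(x_0,x_t)^2/(16\tau)}\le e^{1/8}\,\mathbb E\,e^{Y^2/(8\tau)}\le e^{1/8}(1+N)\le3N.$$
Jensen's inequality in $t\in[0,\tau]$, followed by Markov's inequality, completes the proof. ■

A Poincaré inequality combined with **R4** would give a mixing time proportional to $J$. To avoid this loss we use optimal transport with the cost $D$. The convexity of entropy along such transports is due to Ahn and Chewi [1]. We include the argument because our domain has a reflecting boundary.

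**Proposition 3.4** *If $\alpha t\ge1$, then $\operatorname{TV}(\mu_t,\pi)\le\sqrt M\,e^{-\alpha t/2}$.*

*Proof.* Let $\mathcal T(s)$ be the infimum of $\mathbb E\,D(y,x)$ over all couplings of $y\sim\pi$ and $x\sim\mu_s$. By **R3**, $0\le\mathcal T\le M/(2L)$.

Fix $s>0$ and let $q$ be the density of $\mu_s$. Up to functions of one variable, $D(y,x)$ equals $-\langle y,f'(x)\rangle$. Brenier's theorem [26, Theorem 2.12] therefore provides an optimal map $T=\omega'\circ f'$ from $\mu_s$ to $\pi$, where $\omega$ is convex on $X$ and has all its subgradients in $\overline\Omega$.

Put $A(x)=\omega''(f'(x))f''(x)$, with $\omega''$ the Alexandrov Hessian. The eigenvalues of $A$ are nonnegative, so $\ln\det A\le\operatorname{tr}A-J$. The Jacobian equation [26, Theorem 4.8] and the convexity of $\Lambda-\alpha f$ give

$$\begin{aligned}\operatorname{KL}(\mu_s|\pi)&=\int\big(\Lambda(x)-\Lambda(Tx)+\ln\det A(x)\big)\,d\mu_s\\&\le\int\big(\langle\Lambda'(x),x-Tx\rangle+\operatorname{tr}A(x)-J\big)\,d\mu_s-\alpha\mathcal T(s).\end{aligned}\tag{18}$$

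Let $\omega_\varepsilon$ be a standard mollification of $\omega$, and set $T_\varepsilon=\omega_\varepsilon'\circ f'$. This map takes its values in $\overline\Omega$. Hence $\langle T_\varepsilon x-x,\nu(x)\rangle\le0$ on $\partial\Omega$, and the divergence theorem yields
$$\int_\Omega(\operatorname{div}T_\varepsilon-J)\,q\,dx\le\int_\Omega\langle\nabla q,x-T_\varepsilon x\rangle\,dx.$$
Almost everywhere, $T_\varepsilon\to T$ and $0\le\operatorname{div}T_\varepsilon\to\operatorname{tr}A$. By Fatou's lemma and (18),

$$\operatorname{KL}(\mu_s|\pi)+\alpha\mathcal T(s)\le\int\langle\nabla\ln q+\Lambda',x-Tx\rangle\,d\mu_s.\tag{19}$$

The measures $\mu_s$ solve the continuity equation with velocity $v=-G(\nabla\ln q+\Lambda')$. This field is $C^1$ in space and tangent to $\partial\Omega$, so its flow transports them. In particular, $\mathcal T$ is continuous on $]0,+\infty[$. In the coupling $(Tx,x)$, move $x$ along the flow and keep $Tx$ fixed. By (19), the upper right derivative of $\mathcal T$ at $s$ is at most
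$$\int\langle f''(x)(x-Tx),v(x)\rangle\,d\mu_s\le-\operatorname{KL}(\mu_s|\pi)-\alpha\mathcal T(s).$$
Multiply by $e^{\alpha s}$, integrate over $]0,t]$, and use the monotonicity of the relative entropy. This gives
$$\operatorname{KL}(\mu_t|\pi)\,\frac{e^{\alpha t}-1}{\alpha}\le\frac M{2L}.$$
The claim follows from Pinsker's inequality. ■

## 4 Sampling by rejection of paths

Fix an integer $K\ge20$ such that $e^K\ge MJ$, and set

$$h=\frac1{240\,L\sqrt J\,K^3}.\tag{20}$$

For $0\le k\le K$, let $\mathcal D_k$ be the family of the $2^k$ dyadic subintervals of $[0,h]$ of length $2^{-k}h$. The two halves of an interval $I$ are denoted by $I'$ and $I''$.

For $x\in\overline\Omega$, let $Q_x$ be the law of $(x_t,B_t)_{0\le t\le h}$ in (14), with $x_0=x$ and the *constant* field $b\equiv\varphi'(x)$. One query determines $Q_x$. For $0\le s\le t\le h$, put

$$u^s_t=\tfrac1{\sqrt2}\,G(x_t)^{1/2}\big(\varphi'(x_s)-\varphi'(x_0)\big)\quad\text{and}\quad u_t=u_t^t.\tag{21}$$

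For a dyadic interval $I$ with left endpoint $s$, put

$$w_I=-\int_I\langle u_t^s,dB_t\rangle-\frac12\int_I\|u_t^s\|^2dt\quad\text{and}\quad\xi_I=w_{I'}+w_{I''}-w_I.\tag{22}$$

The number $w_I$ is determined by $\varphi'(x_s)-\varphi'(x_0)$ and by the integrals $\int_IG(x_t)^{1/2}dB_t$ and $\int_IG(x_t)\,dt$. Once the path and $\varphi'(x_0)$ are available, computing $\xi_I$ thus takes two queries.

One step of the algorithm, started at $x$, is as follows.

1. Draw a path from $Q_x$ and an independent Poisson variable $N$ with mean $2$.
2. Independently for $i=1,\ldots,N$, choose $k$ uniformly in $\{0,\ldots,K-1\}$ and then $I$ uniformly in $\mathcal D_k$. Let $Z_i$ be the projection of $K2^k\xi_I$ onto $[-1,1]$.
3. With probability $\prod_{i=1}^N(1+Z_i)/2$, return $x_h$. Otherwise, go back to 1.

Let $\widehat W\in[-1,1]$ be the conditional mean of one draw $Z_i$ given the path. By Lemma 2.3, the accepted path has the law $\widehat P_x$ proportional to $e^{\widehat W}Q_x$, and each trial succeeds with probability at least $e^{-2}$. A trial uses at most four queries on average. By Wald's identity, a step costs at most $1+4e^2<31$.

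We compare $\widehat P_x$ with $P_x=e^{W_h}Q_x$, where

$$W_t=-\int_0^t\langle u_s,dB_s\rangle-\frac12\int_0^t\|u_s\|^2ds.\tag{23}$$

The process $u$ is bounded. By Girsanov's theorem [22], $\widetilde B_t=B_t+\int_0^tu_s\,ds$ is a Brownian motion under $P_x$, and $(x_t)$ is the mirror diffusion driven by $\widetilde B$.

**Proposition 4.1** *Every probability measure $\mu\le M^J\pi$ satisfies*

$$\int\operatorname{TV}(\widehat P_x,P_x)\,\mu(dx)\le3\cdot2^{-K/2}.\tag{24}$$

*Proof.* For a dyadic interval $I=[s,s+\tau]$ and $t\in I$, set $r^I_t=u_t-u_t^s$ and
$$m^I_t=\int_s^t\langle r^I_v,d\widetilde B_v\rangle.$$
Write $m^I=m^I_{s+\tau}$. Substituting $dB_t=d\widetilde B_t-u_t\,dt$ in (22) and (23), we obtain

$$\eta_I:=W_{s+\tau}-W_s-w_I=-m^I+\frac12\int_I\|r_t^I\|^2dt.\tag{25}$$

Moreover, since $w_{[0,h]}=0$,

$$\xi_I=\eta_I-\eta_{I'}-\eta_{I''}\quad\text{and}\quad\sum_{k=0}^{K-1}\sum_{I\in\mathcal D_k}\xi_I=W_h-\sum_{I\in\mathcal D_K}\eta_I.\tag{26}$$

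Let $\mathcal E$ be the event on which, for all $0\le k\le K$ and $I\in\mathcal D_k$,

$$\int_I\|r_t^I\|^2dt\le\frac{4^{-k}}{64K^3}\quad\text{and}\quad\sup_{t\in I}|m_t^I|\le\frac{2^{-k}}{4K},\tag{27}$$

and on which, in addition,

$$\Big|\sum_{I\in\mathcal D_K}m^I\Big|\le\frac{2^{-K/2}}{4K}.\tag{28}$$

We first estimate the probability of $\mathcal E^c$ under $P=\int P_x\,\mu(dx)$. Fix $I=[s,s+\tau]\in\mathcal D_k$. Since $\ln M\le K$ and $K\ge20$, Proposition 3.2 gives
$$\|r_t^I\|^2=\tfrac12\big(\|\varphi'(x_t)-\varphi'(x_s)\|^*_{x_t}\big)^2\le9L^2K^2\,d(x_s,x_t)^2.$$
Furthermore,
$$1+\frac{4M}{\sqrt{L\tau}}\le1+62MJ^{1/4}K^{3/2}2^{K/2}\le e^{2K}.$$
Apply Proposition 3.3 with initial law $\mu$ and $\lambda=6JK$. Outside an event of probability at most $3e^{-3JK}\le e^{-2K}$, we get
$$\int_I\|r_t^I\|^2dt\le864L^2JK^3\tau^2\le\frac{4^{-k}}{64K^3}.$$

Next, a continuous martingale $m$ started at $0$ satisfies [22]
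$$\mathbb P\big(\sup|m|>a,\ \langle m\rangle\le v\big)\le2e^{-a^2/(2v)}.$$
Hence the probability that the first inequality in (27) holds and the second fails is at most $2e^{-2K}$. If the first inequality holds for all $I\in\mathcal D_K$, then the stochastic integral in (28) has quadratic variation at most $2^{-K}/(64K^3)$, and the same bound applies to it. There are fewer than $2^{K+1}$ intervals in all, so

$$P(\mathcal E^c)\le(3\cdot2^{K+1}+2)e^{-2K}\le2^{-K}.\tag{29}$$

We now work on $\mathcal E$. By (25) and (27), $|\eta_I|\le2^{-k}/(2K)$ for $I\in\mathcal D_k$. By (26), $|\xi_I|\le2^{-k}/K$ for $k<K$. The projections in step 2 therefore have no effect, and $\widehat W$ equals the double sum in (26). It follows from (25)–(28) that

$$|\widehat W-W_h|\le\frac{2^{-K/2}}{4K}+\frac{2^{-K}}{128K^3}\le2^{-K/2}\quad\text{on }\mathcal E.\tag{30}$$

It remains to control $Q_x(\mathcal E^c)$. Since $r^{[0,h]}=u$, (27) implies that $\sup_{t\le h}|W_t|<1$ on $\mathcal E$. Let $\sigma$ be the first time at which $W$ reaches $-1$. Then $\{\sigma\le h\}\subset\mathcal E^c$. Optional stopping gives $P_x(\sigma\le h)=e^{-1}Q_x(\sigma\le h)$, while $dP_x/dQ_x\ge e^{-1}$ on $\{\sigma>h\}$. Thus $Q_x(\mathcal E^c)\le e\,P_x(\mathcal E^c)$.

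By Lemma 2.4, (29), and (30), the left side of (24) is at most $2\cdot2^{-K/2}+9\cdot2^{-K}\le3\cdot2^{-K/2}$. ■

**Proposition 4.2** *For a regular problem and $\delta\in\,]0,1/2]$, one can sample within total variation $\delta$ of $\pi$ at cost $O\big(\kappa\sqrt J\ln^4(2\kappa JM/\delta)\big)$, with a universal implied constant.*

*Proof.* Draw a point from $\mu_0$ and perform
$$n=\lceil K/(\alpha h)\rceil\le241\kappa\sqrt JK^4$$
steps. Let $\widehat\mu$ be the law of the result. Replace the steps by exact transitions of the mirror diffusion, one at a time and starting with the first. By (15) and Proposition 4.1,
$$\operatorname{TV}(\widehat\mu,\mu_{nh})\le\sum_{j=0}^{n-1}\int\operatorname{TV}(\widehat P_x,P_x)\,\mu_{jh}(dx)\le3n2^{-K/2}.$$
Proposition 3.4 then gives
$$\operatorname{TV}(\widehat\mu,\pi)\le723\kappa\sqrt JK^42^{-K/2}+\sqrt M\,e^{-K/2}.$$
Take $K=\lceil C_0\ln(2\kappa JM/\delta)\rceil$ with $C_0$ a sufficiently large universal constant. Then $K\ge20$, $e^K\ge MJ$, and the error is at most $\delta$. The cost is at most $31n$. ■

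We now return to the setting of Section 1.1.

**Proposition 4.3** *Let $\delta\in\,]0,1/2]$, and let $z_0$ and $\Delta$ satisfy* (5). *With $\lceil\kappa\ln\Delta\rceil+1$ queries, one can construct a regular problem $(\Omega,\widetilde f,\varphi,\widetilde\psi,\mu_0)$ with constants $(\alpha/2,2L,M)$ such that*

$$\ln M=O\big(\ln(2\kappa J/\delta)\big)\quad\text{and}\quad\operatorname{TV}(\pi,\Pi)\le\delta/2.\tag{31}$$

*Proof.* We first build a known function comparable to $\Lambda-p$, using the iteration of [3, 20]. Given $z_k\in U$, set
$$\Lambda_k=\varphi(z_k)+\langle\varphi'(z_k),\cdot-z_k\rangle+L\,D(\cdot,z_k)+\psi.$$
By (3),

$$\Lambda\le\Lambda_k\le\Lambda+(L-\alpha)D(\cdot,z_k)\quad\text{on }O.\tag{32}$$

Hence $e^{-\Lambda_k}$ is integrable and $\Lambda_k$ is coercive. By **A1**, $\Lambda_k$ has a unique minimizer $z_{k+1}$, which lies in $U$ (see [5, Proposition 3.5(i)]). Since $\Lambda_k-Lf$ is convex and $\min\Lambda_k=\inf\Lambda_k(O)\ge p$, we have $\Lambda_k\ge p+L\,D(\cdot,z_{k+1})$. Therefore
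$$L\,D(\cdot,z_{k+1})\le\Lambda-p+(1-1/\kappa)L\,D(\cdot,z_k)\quad\text{on }O.$$

Now take $k=\lceil\kappa\ln\Delta\rceil$. Iterating and using (5), we get $L\,D(\cdot,z_k)\le(\kappa+1)(\Lambda-p)+1$. By (32),
$$\Lambda-p\le\Lambda_k-p\le3\kappa(\Lambda-p)+1,$$
so that $\min\Lambda_k\in[p,p+1]$. The function $\Phi=\Lambda_k-\min\Lambda_k$ does not depend on the value $\varphi(z_k)$ and is known after $k+1$ queries. It satisfies

$$\Phi\ge0\quad\text{and}\quad\Lambda-p-1\le\Phi\le3\kappa(\Lambda-p)+1\quad\text{on }O.\tag{33}$$

No further query is needed.

Next, we choose the domain. Set
$$s=2J+2\ln(8/\delta),\qquad R=3\kappa s+2,\qquad\varepsilon=\frac\delta{64R},\qquad S=\{x\in O:\Phi(x)<R\}.$$
The set $S$ is bounded, open, and convex. By (33) and Lemma 2.2, $\Pi(S)\ge1-\delta/8$ and $0\le\Lambda-p\le2R$ on $S$. Let $c$ be the centroid of $S$, and put $S_t=c+(1-t)(S-c)$. For $x\in S$, convexity gives $\Lambda((1-2\varepsilon)x+2\varepsilon c)\le\Lambda(x)+4\varepsilon R$. Hence

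$$\Pi(S_{2\varepsilon})\ge(1-2\varepsilon)^Je^{-4\varepsilon R}\,\Pi(S)\ge1-\delta/4.\tag{34}$$

Choose an open convex set $\Omega$ with $C^\infty$ boundary such that $S_{2\varepsilon}\subset\Omega$ and $\overline\Omega\subset S_\varepsilon$.

We now estimate the metric. Every $x\in S_\varepsilon$ lies in $\varepsilon c+(1-\varepsilon)S$. Moreover, the centroid satisfies $c-S\subset J(S-c)$ [24]. Thus, for every $y\in S$, we can write $c=(y+Jy')/(J+1)$ with $y'\in S$. Lemma 2.1 gives

$$(\forall x\in S_\varepsilon)(\forall y\in S)\quad G(x)\succeq\varepsilon G(c)\succeq\frac\varepsilon{J+1}G(y).\tag{35}$$

In particular, $f''\succeq f''(c)/(J+1)$ on $S$. Since $\Phi-Lf$ is convex, every $x\in S$ satisfies
$$R\ge\frac{\Phi(x)+\Phi(c)}2-\Phi\Big(\frac{x+c}2\Big)\ge\frac{L\|x-c\|_c^2}{8(J+1)}.$$
Together with (35), this yields

$$(\forall x,y,z\in\overline\Omega)\quad L\|x-y\|_z^2\le32(J+1)R/\varepsilon.\tag{36}$$

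We then smooth the known data. The closure of $S_\varepsilon$ is a compact subset of $O$. Let $\widetilde f$ and $\widetilde\psi$ be the convolutions of $f$ and $\psi$ with a nonnegative mollifier, chosen so narrow that
$$\tfrac12f''\preceq\widetilde f''\preceq2f''\quad\text{and}\quad|\widetilde\psi-\psi|\le\delta/16\quad\text{on }S_\varepsilon.$$
The function $(x,v)\mapsto\langle\widetilde f''(x)v,v\rangle$ is an average of convex functions. Hence $(\widetilde f'')^{-1}$ is concave, by the argument of Lemma 2.1. In view of (35) and (36), **R1**–**R3** hold with the constants $\alpha/2$, $2L$, and
$$M=128(J+1)R/\varepsilon.$$
By (34), the measure $\pi$ on $\Omega$ with density proportional to $e^{-\varphi-\widetilde\psi}$ satisfies
$$\operatorname{TV}(\pi,\Pi)\le\delta/4+e^{\delta/8}-1\le\delta/2.$$
This proves (31).

Finally, let $\mu_0$ be the uniform measure on $F=\{x\in\Omega:\Phi(x)\le2\}$. Since $\inf\Phi(S)=0$, we have $\inf\Phi(\Omega)\le2\varepsilon R<1$. Pick $y\in\Omega$ with $\Phi(y)<1$. By convexity, $y+(\Omega-y)/R\subset F$, so that $\operatorname{vol}F\ge R^{-J}\operatorname{vol}\Omega$. By (33), $\Lambda-p\le3$ on $F$. The density of $\pi$ is therefore at least $e^{-4}/\operatorname{vol}\Omega$ on $F$. Hence $\mu_0\le e^4R^J\pi\le M^J\pi$, which is **R4**. ■

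We can now state the main result.

**Theorem 4.4** *Suppose that* **A1**–**A3** *and* (3) *hold. Let $\delta\in\,]0,1/2]$, and let $z_0\in U$ and $\Delta\ge1$ satisfying* (5) *be given. In the oracle model of Section 1.2, there is a randomized algorithm whose output is within total variation $\delta$ of $\Pi$ and whose expected number of evaluations of $\varphi'$ is at most*

$$\lceil\kappa\ln\Delta\rceil+C\kappa\sqrt J\,\ln^4\frac{2\kappa J}\delta,\tag{37}$$

*where $C$ is a universal constant. If a minimizer of $\Lambda$ is known, the first term can be omitted.*

*Proof.* Apply Proposition 4.2, with accuracy $\delta/2$, to the regular problem of Proposition 4.3, whose condition number is $4\kappa$. If $z_0$ minimizes $\Lambda$, then $\alpha D(\cdot,z_0)\le\Lambda-p$. We may then take $\Delta=\kappa$, and the first term is absorbed by the second. ■

## 5 Applications and connections with previous works

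### 5.1 Bounded kernels

When $f$ is bounded on a bounded domain, neither relative strong convexity nor information on a starting point is required.

**Corollary 5.1** *Suppose that* **A1**–**A3** *hold, that $U$ is bounded, and that $\Theta=\sup f(U)-\inf f(U)$ is finite. Suppose that* (3) *holds with $\alpha=0$. Then, for $\delta\in\,]0,1/2]$, problem* (4) *can be solved at cost*

$$O\Big((1+L\Theta)\sqrt J\,\ln^4\frac{2(1+L\Theta)J}\delta\Big).\tag{38}$$

*Proof.* The function $\varphi+f/\Theta$ satisfies (3) with the constants $1/\Theta$ and $L+1/\Theta$. Let $z_0\in U$ minimize $f$. Then $D(\cdot,z_0)\le\Theta$ on $U$, so (5) holds for the modified problem with $\Delta=1+L\Theta$.

Apply Theorem 4.4 to that problem with accuracy $\delta/6$. Accept its output $x$ with probability $\exp((f(x)-\sup f(U))/\Theta)$, and repeat until acceptance. This probability lies in $[1/e,1]$, and the reweighting turns the modified target into $\Pi$. The expected number of rounds is at most $e$, and the error is at most $2e\delta/6\le\delta$. ■

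**Example 5.2** In each case $X$ is identified with the affine hull of the domain, and $\widetilde O$ hides the fourth power of the logarithm in (37) or (38).

(i) *Boltzmann–Shannon entropy.* On the probability simplex in $\mathbb R^{J+1}$, let $f(x)=\sum_jx_j\ln x_j$. Then $\Theta=\ln(J+1)$. If $0\preceq\varphi''\preceq Lf''$, the cost is $\widetilde O\big((1+L\ln(J+1))\sqrt J\big)$.

(ii) *Von Neumann entropy.* On the $k\times k$ density matrices, with $k\ge2$, let $f(x)=\operatorname{tr}(x\ln x)$. Assumption **A3** is the joint convexity of quantum relative entropy [17]. Here $J=k^2-1$ and $\Theta=\ln k$. If $0\preceq\varphi''\preceq Lf''$, the cost is $\widetilde O\big((1+L\ln k)\,k\big)$.

(iii) *Polytopes and spectrahedra.* Let $A$ be an injective affine map from $X$ to the Hermitian matrices of some order, with $U=\{x:A(x)\succ0\}\neq\varnothing$. Then $f(x)=\operatorname{tr}(A(x)\ln A(x))$ satisfies **A1**–**A3**. Under (3), and after the initial phase, the cost is $\widetilde O(\kappa\sqrt J)$, whatever the order of the matrices. Diagonal maps $A$ give polyhedra, with no dependence on the number of facets, and in particular the Fermi–Dirac entropy on the cube.

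### 5.2 The joint problem at positive temperature

The objective studied in [5] is the sum of two convex functions coupled by $D$. When these functions satisfy our Hessian bounds, its Gibbs measure falls under Theorem 4.4.

**Corollary 5.3** *Suppose that* **A1**–**A3** *hold and that $\varphi_1$ and $\varphi_2$ satisfy the first line of* (3). *Let $\beta,\vartheta>0$, and suppose that a minimizer in $U\times U$ of*

$$H\colon(x,y)\mapsto\varphi_1(x)+\varphi_2(y)+\beta D(x,y)\tag{39}$$

*is known. Then, for $\delta\in\,]0,1/2]$, the density proportional to $e^{-H/\vartheta}$ can be sampled within total variation $\delta$ with $O(\kappa\sqrt J\ln^4(2\kappa J/\delta))$ expected evaluations of $(\varphi_1',\varphi_2')$, uniformly in $\beta$ and $\vartheta$.*

*Proof.* The function $H$ is strictly convex and attains its minimum, so $e^{-H/\vartheta}$ is integrable. The kernel $(x,y)\mapsto f(x)+f(y)$ satisfies **A1**–**A3** on $X\times X$. By **A3**, the lower semicontinuous hull of the restriction of $\beta D/\vartheta$ to $U\times U$ is an admissible known term. The remaining term has condition number $\kappa$. Apply Theorem 4.4. ■

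### 5.3 Connections with previous works

**Remark 5.4** The kernels of [13, 14] have the form $x\mapsto\ln\int e^{\langle x,\theta\rangle}\rho(d\theta)$ for a positive measure $\rho$. No positive multiple $\beta f$ of $f(x)=\operatorname{tr}(x\ln x)$ has this form on the $2\times2$ positive definite Hermitian matrices.

Indeed, suppose otherwise. Tilt $\rho$ at $x=t\,\mathrm{Id}$, take the squared modulus of the characteristic function, and let $t\downarrow0$. The limit is $y\mapsto e^{-c\|y\|_1}$, where $c>0$ and $\|\cdot\|_1$ is the trace norm. This function would be positive definite. By Lévy's representation, the dual unit ball would then be a zonoid. Now each edge of a zonoid corresponds to an atom of its generating measure, with mass proportional to the length of the edge [24]. But the dual ball is a double cone over a three-dimensional ball, and it has infinitely many nonparallel edges of the same length. This is a contradiction.

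**Remark 5.5**

(i) Rejection on path space is due to Beskos and Roberts [6]. Rejection with unbiased gradient estimators was developed for log-concave sampling in [8, 9], and choosing a discretization level at random is a standard device [23].

(ii) The closest earlier work is [9]. It simulates diffusions, including the mirror Langevin diffusion, but its mirror theorem retains the self-concordance and relative Lipschitz assumptions of [1]. In our proof, Propositions 3.2 and 3.3 take the place of these assumptions.

(iii) Assumption **A3** is used only for Proposition 3.2 and for the bounds (35) and (36). The estimate (10) can fail without it. For $\varphi=f=-\ln$ on an interval, with $x>y$, its left side equals $e^{d(x,y)}-1$.

(iv) For the energy without constraints, exponents of $J$ below $1/2$ are now known. For $\kappa=2$ and accuracy $1/10$, every positive exponent is attained in [21]. We do not know whether the exponent in (37) can be lowered for all kernels satisfying **A1**–**A3**.
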